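\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\CC}{\mathbb C}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\oo}[2]{\left]#1,#2\right[}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Slow Power Laws for the Proximal Point Algorithm\\
in Euclidean Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
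By Olivier's theorem, the residuals of the proximal point algorithm are
$\mathrm{o}\big((\gamma_0^2+\cdots+\gamma_n^2)^{-1/2}\big)$. We ask how
slowly the residuals of one orbit can decay, at all large iterations,
when the maximally monotone operator acts on $\RR^d$ and has a zero. For
error-free iterations with step sizes $\gamma_n$ of order $n^{-p}$, where
$p<1/2$, we compute the critical exponent in every dimension above an
explicit bound depending on $p$. For constant step sizes, and hence for
firmly nonexpansive iterations, this covers every $d\geq9$. In that case
the residuals can have exact order $n^{-a}$ if $a_d<a<1$, and they are
always $\mathrm{o}(n^{-a})$ along a subsequence if $a<a_d$. The formula
for $a_d$ depends on the parity of $d$ and gives
$a_9=a_{10}=0.7429\ldots$
\end{abstract}

\noindent\textbf{Keywords.} Firmly nonexpansive operator, lower bound,
monotone operator, Olivier's theorem, proximal point algorithm.

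\section{Introduction}

In 1978, Br\'ezis and Lions \cite{BL} proved that the proximal point
algorithm converges weakly whenever a zero exists and the squared step
sizes are not summable. The residuals of the algorithm decrease, and their
squares are summable against the squared step sizes. These are the
hypotheses of the weighted form of Olivier's theorem \cite{Ol}. Combettes
and Madariaga \cite{CM} recently derived the resulting rate, in a setting
that also allows for random errors. Without errors, the two results read
as follows.

\begin{theorem}[{\cite{BL}, \cite[Theorem~3.1]{CM}}]
\label{t:0}
Let $A$ be a maximally monotone operator on a separable real Hilbert space
$H$ and suppose that $A$ has a zero. Let $(\gamma_n)_{n\in\NN}$ be
strictly positive numbers such that
$\theta_n=\sum_{k=0}^n\gamma_k^2\to+\infty$, let $x_0\in H$, and set
\begin{equation}
\label{e:ppa}
(\forall n\in\NN)\quad x_{n+1}=(\mathrm{Id}+\gamma_nA)^{-1}x_n
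\quad\text{and}\quad v_n=\frac{x_n-x_{n+1}}{\gamma_n}.
\end{equation}
Then $(x_n)_{n\in\NN}$ converges weakly to a zero of $A$ and
$\norm{v_n}=\mathrm{o}(1/\sqrt{\theta_n})$.
\end{theorem}

For constant step sizes, two kinds of examples show that the exponent
$1/2$ is optimal. Gu and Yang \cite{GY} found the worst case at a
prescribed iteration $n$. It is attained in the plane, by a linear
operator which depends on $n$ and whose orbits converge geometrically.
Davis and Yin \cite{DY} proved the rate $\mathrm{o}(1/\sqrt n)$ for
averaged iterations and gave, for each $a>1/2$, a single orbit with
residuals at least of order $n^{-a}$ for all $n$. Their operator is a
direct sum of infinitely many scaled planar rotations. Neither example
tells us which power laws a single orbit can follow in $\RR^d$. That
finite dimension can matter for such questions was shown, for gradient
flows of convex functions, by Siegel and Wojtowytsch \cite{SW}.

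We determine the threshold exactly. Write $\alpha_n\asymp\beta_n$ if
$\alpha_n/\beta_n$ eventually stays in a compact subset of
$\oo0{+\infty}$. In the rest of the paper, $p\in\oo{-\infty}{1/2}$ and
strictly positive step sizes $\gamma_n\asymp n^{-p}$ are fixed, and
\begin{equation}
t_n=\sum_{k=0}^n\gamma_k,\qquad \kappa=\frac{1-2p}{2-2p}\in\oo01.
\end{equation}
The rate in Theorem~\ref{t:0} is thus $\mathrm{o}(t_n^{-\kappa})$. For
$d\geq3$, define
\begin{equation}
\label{e:ad}
a_d=\min_{\mu\geq1}\frac{1+\kappa\mu P_d(\mu)}{1+P_d(\mu)},
\quad\text{where}\quad
P_d(\mu)=
\begin{cases}
\mu^{m-1},&\text{if }d=2m+1;\\
\max\{\mu^{m-1},\mu^m-2\},&\text{if }d=2m+2.
\end{cases}
\end{equation}

\begin{theorem}
\label{t:1}
Let $d\geq5$, set $m=\lfloor(d-1)/2\rfloor$, and suppose that
\begin{equation}
\label{e:cond}
\kappa\leq(1-1/m)^{2+1/(m-1)}.
\end{equation}
\begin{enumerate}
\item\label{t:1i}
Let $a<a_d$. For every maximally monotone operator $A$ on $\RR^d$ with a
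zero and every $x_0\in\RR^d$, the residuals in \eqref{e:ppa} satisfy
$\varliminf t_n^a\norm{v_n}=0$.
\item\label{t:1ii}
Let $a\in\oo{a_d}1$. There exist a maximally monotone operator $A$ on
$\RR^d$ with a zero and a point $x_0\in\RR^d$ for which the residuals in
\eqref{e:ppa} satisfy $\norm{v_n}\asymp t_n^{-a}$.
\end{enumerate}
\end{theorem}

The right-hand side of \eqref{e:cond} increases to $1$ with $m$, so the
condition holds for all large $d$. For $p=0$ it means that $d\geq9$, and
for $3/7\leq p<1/2$ it holds for every $d\geq5$. Since $a_d>\kappa$, item
\ref{t:1i} improves the rate of Theorem~\ref{t:0} by a power along a
subsequence, and \ref{t:1ii} shows that no larger power is possible.

Here is the picture behind \eqref{e:ad}. A bounded orbit with large
residuals must spin in some plane. The algorithm damps every fixed
frequency, so the frequency has to be renewed again and again.
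Monotonicity then allows a plane to be used again only with a small
radius, and this radius is proportional to the squared distance to the
limit at the time of the previous use. In odd dimension, a spare line keeps
that distance large. In even dimension, one can either give up a plane for
this purpose or spin in all the planes. These options account for the two
terms in $P_{2m+2}$.

We prove Theorem~\ref{t:1} in Section~\ref{s:2}. In Section~\ref{s:3} we
specialize it to fixed point iterations and show that the lower limit in
\ref{t:1i} cannot be replaced by a limit.

\section{Proof of the main theorem}
\label{s:2}

The letter $C$ stands for strictly positive constants that do not depend on
the running indices. We often use the relations $\gamma_n\asymp t_n/n$,
$t_{n+1}/t_n\to1$, and $\gamma_n\sqrt n\asymp\sqrt{\theta_n}\asymp
t_n^\kappa$.

\subsection{Preliminary results}

Two classical facts will be required.

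\begin{lemma}[Auerbach {\cite[Proposition~1.c.3]{LT}}]
\label{l:au}
A finite-dimensional normed space has a basis of unit vectors whose
coordinate functionals have norm one.
\end{lemma}

\begin{lemma}[Debrunner--Flor \cite{DF}]
\label{l:df}
Let $D\subset\RR^d$ be nonempty, compact, and convex, let
$G\subset\RR^d\times D$ be a monotone set, and let $y\in\RR^d$. Then
$G\cup\{(y,v)\}$ is monotone for some $v\in D$.
\end{lemma}

We turn to the number $a_d$. The quotient in \eqref{e:ad} exceeds $\kappa$,
equals $(1+\kappa)/2$ at $\mu=1$, and tends to $+\infty$ with $\mu$. Hence
\begin{equation}
\label{e:basic}
\kappa<a_d\leq\frac{1+\kappa}2\quad\text{and}\quad
\max_{\mu\geq1}\,(a_d-\kappa\mu)P_d(\mu)=1-a_d.
\end{equation}
In the next two lemmas, $d$ and $m$ are as in Theorem~\ref{t:1}.

\begin{lemma}
\label{l:a}
For $a>0$, set $\mu_a=(m-1)a/(m\kappa)$.
\begin{enumerate}
\item\label{l:ai}
The number $a_{2m+1}$ is the root in $\oo01$ of $a\mu_a^{m-1}=m(1-a)$.
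Moreover, $a_d\leq a_{2m+1}\leq1-1/m$ and
\begin{equation}
\label{e:odd}
(\forall\mu\geq0)\quad(a_d-\kappa\mu)\mu^{m-1}\leq1-a_d.
\end{equation}
\item\label{l:aii}
Let $a\in\oo{a_d}1$. There exists $\mu>1$ such that $\xi=a-\kappa\mu>0$ and
\begin{equation}
\label{e:C}
\xi\mu^{q-1}>1-a+2\pi,\qquad a\mu^{q-1}>1+2\pi,
\end{equation}
where either $(q,\pi)=(m,0)$, or $d=2m+2$ and $(q,\pi)=(m+1,\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:ai}: The maximum of $(a-\kappa\mu)\mu^{m-1}$ over $\mu\geq0$ is
attained at $\mu_a$ and equals $a\mu_a^{m-1}/m$. Let $\bar a$ be the stated
root and set $\bar\mu=\mu_{\bar a}$. Condition \eqref{e:cond} says that
$a\mu_a^{m-1}\geq1=m(1-a)$ at $a=1-1/m$. Thus $\bar a\leq1-1/m$, so that
$\bar a\bar\mu^{m-1}\geq1$ and $\bar\mu>1$. It follows that
$\bar a=a_{2m+1}$. Since
$(\bar a-\kappa\bar\mu)P_d(\bar\mu)\geq1-\bar a$, we have $a_d\leq\bar a$.
Inequality \eqref{e:odd} holds for $\bar a$, and therefore for $a_d$.

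\ref{l:aii}: If $a_d=\bar a$, take $\mu=\bar\mu$ and $(q,\pi)=(m,0)$.
Otherwise $d=2m+2$, and a maximizer $\mu$ in \eqref{e:basic} satisfies
$P_d(\mu)=\mu^m-2\geq1$ and $a_d>\kappa\mu$. It is a local maximizer of
$(a_d-\kappa\mu)(\mu^m-2)$, so
$m(a_d-\kappa\mu)\mu^{m-1}=\kappa(\mu^m-2)$. This gives
$a_d\leq2\kappa\mu\leq\kappa\mu^{m+1}$. Hence $\xi\mu^m>1-a_d+2\xi$ and
$a\mu^m=\xi\mu^m+\kappa\mu^{m+1}>1+2\xi$.
\end{proof}

The next inequality is the reason why nothing is gained, in even
dimension, by mixing the two options described in the Introduction.

\begin{lemma}
\label{l:pot}
Set $\iota=d-2m-1\in\{0,1\}$. There exists $c\geq0$ such that, whenever
$\mu\geq1$, $0\leq\xi\leq a_d-\kappa\mu$, and $\xi'\geq\xi/\mu$,
\begin{equation}
\label{e:pot}
\mu^m\max\{a_d-\kappa\mu,\,\iota\mu\xi'\}\leq
e^{c(\xi'-\xi)}\min\{\mu(1-a_d+2\xi'),\,\mu-a_d+2\xi\}.
\end{equation}
\end{lemma}

\begin{proof}
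Set $b=1-a_d$. The minimum in \eqref{e:pot} is at least $\mu b+2\xi$. If
$\iota=0$, then \eqref{e:basic} gives the claim with $c=0$.

Suppose that $\iota=1$. Set $M(\xi)=(a_d-\xi)/\kappa$ and
$\beta=\max_{0<\xi\leq a_d}\big(M(\xi)^m-b/\xi\big)$. Since
$\mu^m-2\leq P_d(\mu)\leq\mu^m$ for $\mu\geq1$, \eqref{e:basic} yields
$0\leq\beta\leq2$. The maximum is therefore attained at some
$\xi_*\in\oo0{a_d}$. Set $\mu_*=M(\xi_*)$ and
$s=\beta\xi_*/(b+\beta\xi_*)$. The concave function $m\ln M(\xi)$ lies
below the convex function $\ln(\beta+b/\xi)$ and touches it at $\xi_*$.
Their common tangent separates them, that is,
\begin{equation}
\label{e:tan}
M(\xi)^me^{c\xi}\leq B\quad(0\leq\xi\leq a_d),\qquad
B\xi'\leq(b+\beta\xi')e^{c\xi'}\quad(\xi'\geq0),
\end{equation}
where
\begin{equation}
c=\frac m{\kappa\mu_*}=\frac{1-s}{\xi_*}\quad\text{and}\quad
B=\Big(\beta+\frac b{\xi_*}\Big)e^{c\xi_*}=\frac{bce^{1-s}}{(1-s)^2}.
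\end{equation}
Let us bound $B$. By \eqref{e:odd}, $0\leq\beta\leq\mu_*^m-\mu_*^{m-1}$.
The number $g=m(1-1/\mu_*)$ satisfies $g\geq\beta/2$. Indeed, if $g<1$,
then $\mu_*^m\leq(1-1/m)^{-m}\leq4$ and $\beta\leq\mu_*^mg/m\leq2g$. Using
also $1\geq\beta/2$ and $\beta\xi_*=bs/(1-s)$, we get
\[
1-\kappa=b+\xi_*+\frac{g\xi_*}{1-s}
\geq b+\frac{\beta\xi_*}2\Big(1+\frac1{1-s}\Big)
=b\,\frac{1-s+s^2/2}{(1-s)^2}\geq\frac{be^{-s}}{(1-s)^2}.
\]
Thus $B\leq(1-\kappa)ec$. We now check \eqref{e:pot} in three steps.

First, set $\eta=a_d-\kappa\mu$. We claim that
$\eta\mu^m\leq e^{c(\xi/\mu-\xi)}(\mu b+\beta\xi)$ for $\xi\in[0,\eta]$.
The right-hand side is log-concave in $\xi$, so it suffices to test the
endpoints. At $\xi=0$ the claim is \eqref{e:odd}. At $\xi=\eta$ it follows
from \eqref{e:tan} applied to the pair $(\eta,\eta/\mu)$. This settles the
first entry of the maximum.

Second, $\mu\leq M(\xi)$ and \eqref{e:tan} give
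$\mu^m\xi'\leq e^{c(\xi'-\xi)}(b+2\xi')$.

Third, because $a_d\leq m/(m+1)$, the function
$\mu\mapsto\mu^{m+1}/(\mu-a_d+\xi)$ increases on $[1,M(\xi)]$. Hence
\[
\frac{\mu^{m+1}\xi'}{\mu-a_d+2\xi}\leq\frac{M(\xi)^m\xi'}{1-\kappa}
\leq ec\xi'e^{-c\xi}\leq e^{c(\xi'-\xi)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}\ref{t:1i}}

Suppose that the assertion fails. After increasing $a$, we may assume that
\begin{equation}
\label{e:hyp}
\kappa<a<a_d\quad\text{and}\quad
\norm{v_n}\geq t_n^{-a}\;\text{ for all large }n.
\end{equation}
By \eqref{e:basic}, $0<a-\kappa<1-a$. In view of Theorem~\ref{t:0}, we may
translate $A$ so that $x_n\to0$ and $0\in A0$. Set $y_n=x_{n+1}$ and
$\zeta_n=(y_n,v_n)$. Then $v_n\in Ay_n$ and $y_{n-1}-y_n=\gamma_nv_n$. By
monotonicity, $\scal{y_n}{v_n}\geq0$ and
$\scal{v_n}{v_{n-1}-v_n}\geq0$. Therefore
\begin{equation}
\label{e:fej}
\norm{y_n}^2+2\gamma_n\scal{y_n}{v_n}\leq\norm{y_{n-1}}^2
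\quad\text{and}\quad
\norm{v_n}^2+\norm{v_n-v_{n-1}}^2\leq\norm{v_{n-1}}^2.
\end{equation}
On $\RR^d\times\RR^d$, consider the symmetric bilinear form
\[
K\big((y,v),(y',v')\big)=\scal v{y'}+\scal{v'}y.
\]
For $N\geq1$, set $R_N=\norm{y_{N-1}}$ and $I_N=\{N,\ldots,3N\}$. Let $E_N$
be the span of $(\zeta_k)_{k\in I_N}$, with the norm $|\cdot|_N$ whose
closed unit ball is
$\{t_N^{-1}\sum_{k\in I_N}c_k\gamma_k\zeta_k:\max_k|c_k|\leq1\}$.
We first upgrade the one-sided inequality of monotonicity to a two-sided
bound on $K$.

\begin{lemma}
\label{l:K}
We have $\sum_{k\in I_N}|\zeta_k|_N\leq CN$. If $N\leq N'$, $\zeta\in E_N$,
and $\zeta'\in E_{N'}$, then
\[
|K(\zeta,\zeta')|\leq C\,\frac{R_N^2}{t_N}\,|\zeta|_N|\zeta'|_{N'}.
\]
\end{lemma}

\begin{proof}
A linear functional $\varphi$ on $E_N$ has norm
$t_N^{-1}\sum_{k\in I_N}\gamma_k|\varphi(\zeta_k)|$. Lemma~\ref{l:au}
provides at most $2d$ functionals $\varphi_i$ of norm one such that
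$|\cdot|_N\leq\sum_i|\varphi_i|$. Hence
$\sum_{k\in I_N}\gamma_k|\zeta_k|_N\leq2dt_N$, which gives the first claim.

Set $s_k=\scal{y_k}{v_k}\geq0$. Monotonicity reads
$K(\zeta_k,\zeta_l)\leq s_k+s_l$, and so
$|K(\zeta_k,\zeta_l)|\leq2(s_k+s_l)-K(\zeta_k,\zeta_l)$. With sums over
$I_N$, \eqref{e:fej} and telescoping give
\[
\sum\gamma_k\leq Ct_N,\quad\sum\gamma_ks_k\leq R_N^2,\quad
\Big\|\sum\gamma_kv_k\Big\|\leq2R_N,\quad
\Big\|\sum\gamma_ky_k\Big\|\leq Ct_NR_N.
\]
The same holds for $N'$, and $R_{N'}\leq R_N$ while $t_{N'}\geq t_N$. Thus
\[
\frac1{t_Nt_{N'}}\sum_{k\in I_N}\sum_{l\in I_{N'}}
\gamma_k\gamma_l|K(\zeta_k,\zeta_l)|\leq C\,\frac{R_N^2}{t_N},
\]
which bounds $|K|$ on the product of the two unit balls.
\end{proof}

Next, we find in each block a place where the orbit turns. Below, $r_N$ is
its speed there and $h_N$ is the duration of the turn.

\begin{lemma}
\label{l:turn}
For every large $N$, there exist $n=n(N)\in\{N,\ldots,2N-1\}$, $h_N>0$, and
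points $(f_N^1,g_N^1)$ and $(f_N^2,g_N^2)$ in $E_N$ with the following
properties, where $r_N=\norm{v_n}$. These two points and $\zeta_n$ have
$|\cdot|_N$-norm at most $C\ln N$, and, for $\alpha\in\{1,2\}$,
\begin{gather}
\label{e:turn1}
h_N\geq\frac{t_N^\kappa}{C\ln^2N},\qquad h_Nr_N\leq CR_N\ln N,\\
\label{e:turn2}
\norm{f_N^\alpha}\leq Ch_Nr_N,\qquad\norm{g_N^\alpha}\leq Cr_N,\qquad
\scal{g_N^1}{f_N^2}\geq\frac{h_Nr_N^2}{C\ln^2N}.
\end{gather}
\end{lemma}

\begin{proof}
Set $\delta_k=\norm{v_k-v_{k-1}}/\norm{v_{k-1}}$. By \eqref{e:fej},
$\delta_k^2\leq2\ln(\norm{v_{k-1}}/\norm{v_k})$, and \eqref{e:hyp} gives
$\sum_{k\in I_N}\delta_k^2\leq C\ln N$. Hence
$\phi_k=|\zeta_k|_N+N\delta_k^2/\ln N$ satisfies
$\sum_{k\in I_N}\phi_k\leq CN$. Set $J=\lfloor\log_2N\rfloor$. Averaging
over $n\in\{N,\ldots,2N-1\}$ yields an $n$ such that
\begin{equation}
\label{e:good}
\phi_n+\sum_{j=0}^J\Big(\phi_{n+2^j}+2^{-j}\sum_{k=n+1}^{n+2^j}\phi_k\Big)
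\leq C\ln N.
\end{equation}
For $0\leq j\leq J$, set $\Gamma_j=t_{n+2^j}-t_n\asymp2^j\gamma_N$ and
\[
\bar\zeta_j=(\bar y_j,\bar v_j)=
\frac1{\Gamma_j}\sum_{k=n+1}^{n+2^j}\gamma_k\zeta_k,
\quad\text{so that}\quad\bar v_j=\frac{y_n-y_{n+2^j}}{\Gamma_j}.
\]
The Cauchy--Schwarz inequality and \eqref{e:good} give
\begin{equation}
\label{e:coh}
\norm{\bar v_j-v_n}\leq r_N\sum_{k=n+1}^{n+2^j}\delta_k
\leq Cr_N\frac{2^j\ln N}{\sqrt N}.
\end{equation}
For large $N$, we thus have $\norm{\bar v_0}\geq3r_N/4$. Since $a<1$, we
also have $\norm{\bar v_J}\leq C/t_N\leq r_N/4$. Choose
$j\in\{1,\ldots,J\}$ such that
$\norm{\bar v_{j-1}-\bar v_j}\geq r_N/(2J)$. By \eqref{e:coh},
$2^j\geq\sqrt N/(C\ln^2N)$, so $h_N=\Gamma_j$ satisfies the first
inequality in \eqref{e:turn1}. Define
\[
(f_N^1,g_N^1)=\bar\zeta_{j-1}-\bar\zeta_j,\qquad
(f_N^2,g_N^2)=\frac{\Gamma_j}{\Gamma_{j-1}}(\zeta_n-\zeta_{n+2^{j-1}})
-(\zeta_n-\zeta_{n+2^j}).
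\]
The bounds on the $|\cdot|_N$-norms follow from \eqref{e:good}. For
$n\leq k\leq n+2^j$, we have $\norm{v_k}\leq r_N$ and
$\norm{y_k-y_n}\leq h_Nr_N$, which gives the upper bounds in
\eqref{e:turn2}. The two remaining inequalities follow from
$f_N^2=h_Ng_N^1$, $\norm{g_N^1}\geq r_N/(2J)$, and
$\norm{f_N^2}\leq CR_N$.
\end{proof}

We now pass to exponents. Fix a free ultrafilter $\mathcal U$ on $\NN$. For
$\lambda>0$ and $\nu\in\NN$, let $N=N(\nu,\lambda)$ be the least integer
such that $t_N\geq e^{\nu\lambda}$, and define
\[
\varrho(\lambda)=-\lim_{\nu\to\mathcal U}\frac{\ln R_N}\nu,\qquad
\sigma(\lambda)=-\lim_{\nu\to\mathcal U}\frac{\ln r_N}\nu,\qquad
w(\lambda)=\lim_{\nu\to\mathcal U}\frac{\ln h_N}\nu.
\]
The sequences $(R_N)$ and $(r_N)$ are bounded. By \eqref{e:hyp} and
\eqref{e:turn1}, the three limits are therefore finite and
\begin{equation}
\label{e:exp}
w(\lambda)\geq\kappa\lambda,\qquad\sigma(\lambda)\leq a\lambda,\qquad
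0\leq\varrho(\lambda)\leq\sigma(\lambda)-w(\lambda).
\end{equation}
The function $\varrho$ is nondecreasing, so its set $\Lambda$ of continuity
points is dense. If $\lambda'>\lambda$ and $\nu$ is large, then
$R_{N(\nu,\lambda')}\leq\norm{y_{n(N)}}\leq R_N$. Hence
\begin{equation}
\label{e:yn}
(\forall\lambda\in\Lambda)\quad
\lim_{\nu\to\mathcal U}\nu^{-1}\ln\norm{y_{n(N)}}=-\varrho(\lambda).
\end{equation}
Finally, set
\[
\ell(\lambda)=\sigma(\lambda)-w(\lambda)\leq(a-\kappa)\lambda
\quad\text{and}\quad
u(\lambda)=\lambda-\sigma(\lambda)+2\varrho(\lambda)\geq(1-a)\lambda.
\]
The next lemma counts two dimensions for each turn, and one more for the
position of the orbit at a later time.

\begin{lemma}
\label{l:rank}
Let $s\in\RR$ and let $\lambda_1,\ldots,\lambda_k\in\Lambda$ be such that
$w(\lambda_1)<\cdots<w(\lambda_k)$ and $\ell(\lambda_i)<s<u(\lambda_i)$ for
every $i$. Then $d\geq2k$. If, moreover, some $\lambda\in\Lambda$ satisfies
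\begin{equation}
\label{e:extra}
\lambda>\max_i\lambda_i,\qquad\varrho(\lambda)<s,\qquad
\sigma(\lambda)-\varrho(\lambda)>w(\lambda_k),
\end{equation}
then $d\geq2k+1$.
\end{lemma}

\begin{proof}
Call a quantity negligible if, for some $\eta>0$, its modulus is at most
$e^{-\eta\nu}$ for all $\nu$ in a member of $\mathcal U$. Set
$N_i=N(\nu,\lambda_i)$, and write $h_i$ and $r_i$ for $h_{N_i}$ and
$r_{N_i}$. The vectors $F_i^\alpha=f_{N_i}^\alpha/(h_ir_i)$ and
$G_i^\alpha=g_{N_i}^\alpha/r_i$ are bounded. If $\lambda_i\leq\lambda_j$,
Lemmas~\ref{l:K} and~\ref{l:turn} give
\[
\frac{\big|h_j\scal{G_i^\alpha}{F_j^\beta}
+h_i\scal{G_j^\beta}{F_i^\alpha}\big|}{\max\{h_i,h_j\}}
\leq\frac{C\nu^2R_{N_i}^2}{t_{N_i}r_ir_jh_j}
=e^{-\nu(u(\lambda_i)-\ell(\lambda_j)+\mathrm{o}(1))}.
\]
By symmetry, the left-hand side is negligible for all $i,j,\alpha,\beta$.

Consider the $2k\times2k$ matrix with entries
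$\scal{G_i^\alpha}{F_j^\beta}$. For $i<j$, the ratio $h_i/h_j$ is
negligible, and hence so are the $2\times2$ blocks above the diagonal. Each
diagonal block is skew-symmetric up to a negligible error, and
$\scal{G_i^1}{F_i^2}\geq1/(C\nu^2)$. Up to a negligible error, the
determinant is thus $\prod_i\scal{G_i^1}{F_i^2}^2\geq1/(C\nu^{4k})$. It is
nonzero for some $\nu$. Since the rank is at most $d$, we get $d\geq2k$.

Now assume \eqref{e:extra}. Set $n=n(N(\nu,\lambda))$ and
$F=y_n/\norm{y_n}$. Lemma~\ref{l:K}, applied to
$(f_{N_i}^\alpha,g_{N_i}^\alpha)$ and $\zeta_n$, gives
\[
|\scal{G_i^\alpha}F|\leq\frac{Ch_i\norm{v_n}}{\norm{y_n}}
+\frac{C\nu^2R_{N_i}^2}{t_{N_i}r_i\norm{y_n}}.
\]
Both terms are negligible by \eqref{e:yn} and \eqref{e:extra}. Append $F$
to both families of vectors. The enlarged matrix is again block triangular
up to negligible entries, and its last diagonal entry is $1$. It is
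therefore invertible for some $\nu$, and $d\geq2k+1$.
\end{proof}

By Lemma~\ref{l:rank}, $w$ takes at most $d/2$ values on
$\Lambda\cap\oo{s/(1-a)}{s/(a-\kappa)}$ for each $s>0$. Hence it takes
finitely many values on every bounded subset of
$\Lambda\cap\left[1,+\infty\right[$. Set $L_0=1$. Given $L_j$, let $W_j$ be
a value taken by $w$ at points of $\Lambda\cap\oo{L_j}{+\infty}$
arbitrarily close to $L_j$, and set
\begin{align*}
L_{j+1}&=\sup\{\lambda\in\Lambda:w(\lambda)\leq W_j\},\\
\varrho_{j+1}&=\inf\{\varrho(\lambda):\lambda\in\Lambda,\ \lambda>L_j,\
\sigma(\lambda)-\varrho(\lambda)>W_j\}.
\end{align*}
Then $L_j<L_{j+1}\leq W_j/\kappa$ and $W_j<W_{j+1}$. In particular,
$L_j\to+\infty$. By \eqref{e:exp}, every $\lambda\in\Lambda$ larger than
$L_{j+1}$ is admissible in the infimum. Thus, for $j\geq1$, we have
$\varrho_j\leq\varrho(L_j+)\leq\varrho_{j+1}$ and
\begin{equation}
\label{e:rho}
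0\leq\varrho_j\leq\varrho(L_j+)\leq aL_j-W_j\leq aL_j-\kappa L_{j+1}.
\end{equation}
With $\iota$ as in Lemma~\ref{l:pot}, define, for $j\geq1$,
\begin{equation}
\label{e:lu}
\begin{aligned}
\ell_j&=\max\{aL_j-\kappa L_{j+1},\ \iota\varrho_{j+1}\},\\
u_j&=\min\{(1-a)L_{j+1}+2\varrho_{j+1},\ L_{j+1}-aL_j+2\varrho_j\}.
\end{aligned}
\end{equation}
Note that $(1-a)L_{j+1}\leq u_j\leq3L_{j+1}$.

\begin{lemma}
\label{l:cover}
No real number lies in more than $m$ of the intervals $\oo{\ell_j}{u_j}$.
\end{lemma}

\begin{proof}
Let $\lambda\in\Lambda$ be larger than $L_j$. If
$\sigma(\lambda)-\varrho(\lambda)>W_j$, then
$u(\lambda)\geq(1-a)\lambda+2\varrho_{j+1}$. Otherwise, \eqref{e:rho} gives
$u(\lambda)\geq\lambda-W_j+\varrho_j\geq\lambda-aL_j+2\varrho_j$. In both
cases,
\begin{equation}
\label{e:ulow}
u(\lambda)\geq u_j-\max\{0,L_{j+1}-\lambda\}.
\end{equation}
Suppose that $s$ lies in the intervals of indices $j_0<\cdots<j_m$. Choose
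$s'\in\oo s{u_{j_0}}$ such that $s'>(a-\kappa)L_{j_0+1}$. Take
$\lambda_0\in\Lambda\cap\left]L_{j_0},L_{j_0+1}\right]$ close to
$L_{j_0+1}$ with $w(\lambda_0)\leq W_{j_0}$. For $1\leq i\leq m$, take
$\lambda_i\in\Lambda\cap\oo{L_{j_i}}{L_{j_i+1}}$ close to $L_{j_i}$ with
$w(\lambda_i)=W_{j_i}$. Then $\ell(\lambda_0)\leq(a-\kappa)\lambda_0<s'$,
and $\ell(\lambda_i)\leq a\lambda_i-\kappa L_{j_i+1}<s'$ for $i\geq1$. By
\eqref{e:ulow} with $j=j_0$, we also have $u(\lambda_i)>s'$ for every $i$.
Lemma~\ref{l:rank} gives $d\geq2m+2$, and so $\iota=1$. But then
$\varrho_{j_m+1}<s'$. Hence some $\lambda\in\Lambda$ larger than $L_{j_m}$
satisfies $\varrho(\lambda)<s'$ and
$\sigma(\lambda)-\varrho(\lambda)>W_{j_m}$. We may take
$\lambda_m<\lambda$, and Lemma~\ref{l:rank} now gives $d\geq2m+3$, which is
false.
\end{proof}

We can now conclude. Since $u_j\to+\infty$, Lemma~\ref{l:cover} applied to
the number $1$ provides $j_0\geq1$ such that $\ell_j\geq1$ for $j\geq j_0$.
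Integrating the number of intervals that contain $s$ against $ds/s$, we
obtain
\begin{equation}
\label{e:up}
(\forall J\geq j_0)\quad
\sum_{j=j_0}^J\ln\frac{u_j}{\ell_j}\leq m\ln(3L_{J+1}).
\end{equation}
Set $\xi_j=\varrho_j/L_j\in[0,1]$ and $\delta=\kappa(a_d-a)/3$. Replacing
$a$ by $a_d$ in \eqref{e:lu} does not decrease $\ell_j$, and it lowers
$u_j$ by at least $(a_d-a)L_j\geq\delta u_j$. Lemma~\ref{l:pot}, applied to
$(\mu,\xi,\xi')=(L_{j+1}/L_j,\xi_j,\xi_{j+1})$, therefore yields
\[
(L_{j+1}/L_j)^m\,\ell_j\leq e^{c(\xi_{j+1}-\xi_j)}(1-\delta)u_j.
\]
Taking logarithms and summing, we get
\[
\sum_{j=j_0}^J\ln\frac{u_j}{\ell_j}\geq
m\ln\frac{L_{J+1}}{L_{j_0}}-c+\delta(J-j_0+1).
\]
For large $J$, this contradicts \eqref{e:up}.\qed

\begin{remark}
Playing a multiple covering of a half-line against a product potential is
also the method used in \cite{KW} to bound the cost of searching on rays.
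\end{remark}

\subsection{Proof of Theorem~\ref{t:1}\ref{t:1ii}}

By Lemma~\ref{l:a}\ref{l:aii}, it is enough to prove the following
proposition. As in \cite{GL}, we prescribe the orbit first and extend the
operator afterwards. As in \cite{DY}, the building blocks are slower and
slower planar spirals. Here, however, they must share $q$ planes.

\begin{proposition}
\label{p:ex}
Let $q\geq2$ be an integer, let $\mu>1$, let $a\in\oo{\kappa\mu}1$, set
$\xi=a-\kappa\mu$, and suppose that \eqref{e:C} holds for some
$\pi\in\{0,\xi\}$. Let $d\geq2q+1$ if $\pi=0$, and $d\geq2q$ if $\pi=\xi$.
Then there exist a maximally monotone operator $A$ on $\RR^d$ with a zero
and $x_0\in\RR^d$ such that $\norm{v_n}\asymp t_n^{-a}$ in \eqref{e:ppa}.
\end{proposition}

\begin{proof}
Lower $a$ by a small $\varepsilon\in\oo01$, and adjust $\xi$ and $\pi$
accordingly, in such a way that $\xi>0$ and \eqref{e:C} holds with
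$4\varepsilon$ added to both right-hand sides. The goal is now
$\norm{v_n}\asymp t_n^{-a-\varepsilon}$. Set
\[
\tau_j=\exp(\mu^j),\qquad T_j=\tau_{j+1}(\ln\tau_{j+1})^{1/\kappa},\qquad
\omega_j=\tau_{j+1}^{-\kappa}.
\]
Then $\omega_j\tau_j^{-\xi}=\tau_j^{-a}$, and \eqref{e:C} gives
\begin{equation}
\label{e:S}
j'\geq j+q\quad\Rightarrow\quad
T_j^{1-a}\tau_{j'}^{-\xi}+T_j\tau_{j'}^{-a}
\leq C\tau_{j+1}^{-2\pi-3\varepsilon}.
\end{equation}

\emph{The spirals.} We regard $\CC$ as a Euclidean plane. For $j\geq q$,
define $(s_n^j)_{n\in\NN}$ in $\CC$ by
\[
s_0^j=\tau_j^{-\xi},\qquad
s_{n-1}^j=\big(1+\gamma_n\delta_n^j+\mathrm i\gamma_n\omega_j\big)s_n^j,
\quad\text{where}\quad
\delta_n^j=\frac\varepsilon{t_n}+\frac a{t_n+\tau_j}.
\]
Then $|s_n^j|$ decreases with $n$ and
\begin{equation}
\label{e:log}
\ln\frac{|s_0^j|}{|s_n^j|}=\sum_{l=1}^n\ln(1+\gamma_l\delta_l^j)
+\frac12\sum_{l=1}^n
\ln\Big(1+\frac{\gamma_l^2\omega_j^2}{(1+\gamma_l\delta_l^j)^2}\Big).
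\end{equation}
Since $\gamma_l/t_l=\mathrm O(1/l)$, comparison with an integral shows that
the first sum is $\varepsilon\ln t_n+a\ln(1+t_n/\tau_j)+\mathrm O(1)$,
uniformly in $j$. The second sum is at most $\omega_j^2\theta_n$, which is
bounded when $t_n\leq\tau_{j+1}$. Thus
\begin{equation}
\label{e:W1}
|s_n^j|\leq C\tau_j^{-\xi}t_n^{-\varepsilon}(1+t_n/\tau_j)^{-a},
\quad\text{with comparable sides if }t_n\leq\tau_{j+1}.
\end{equation}
Let $j$ be large and let $n$ be the first index such that $t_n\geq T_j/3$.
Since $\gamma_l\asymp t_l^{2\kappa-1}$ and $2\kappa-1<\kappa$, we have
$\gamma_l\omega_j\leq1$ for $l\leq n$. The second sum in \eqref{e:log} is
then comparable to $\omega_j^2\theta_n\asymp\ln^2\tau_{j+1}$. Hence, for
large $j$,
\begin{equation}
\label{e:W2}
t_n\geq T_j/3\quad\Rightarrow\quad
|s_n^j|\leq\exp\big({-}C^{-1}\ln^2\tau_{j+1}\big).
\end{equation}

\emph{The orbit.} Let $\psi\colon\RR\to[0,1]$ be smooth, equal to $1$ on
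$\left]-\infty,1\right]$ and to $0$ on $\left[2,+\infty\right[$. Set
$\chi_j(t)=\psi(t/T_j)\big(1-\psi(t/(8T_{j-q}))\big)$, so that
$t|\chi_j'(t)|+t^2|\chi_j''(t)|\leq C$. Define $y_n^j=\chi_j(t_n)s_n^j$ and
\begin{equation}
\label{e:b}
v_n^j=\frac{y_{n-1}^j-y_n^j}{\gamma_n}=\mathrm i\omega_jy_n^j+b_n^j,\qquad
b_n^j=\chi_j(t_n)\delta_n^js_n^j
+\frac{\chi_j(t_{n-1})-\chi_j(t_n)}{\gamma_n}\,s_{n-1}^j.
\end{equation}
Then
\begin{equation}
\label{e:size}
|b_n^j|\leq\frac{C|s_{n-1}^j|}{t_n}\quad\text{and}\quad
|v_n^j|\leq C\Big(\omega_j+\frac1{t_n}\Big)|s_{n-1}^j|
\leq Ct_n^{-a-\varepsilon}.
\end{equation}
From now on, $n$ is large. Say that $j$ is active at $n$ if
$8T_{j-q}<t_n\leq3T_j$. Otherwise $y_n^j=v_n^j=0$. At most one index in
each residue class modulo $q$ is active at $n$.

Let $y_n\in\CC^q$ have as its $k$th coordinate the sum of the $y_n^j$ with
$j\equiv k\pmod q$. If $\pi=0$, append a real coordinate $s_n$, defined by
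$s_0=1$ and $s_{n-1}=(1+\varepsilon\gamma_n/t_n)s_n$. It satisfies
$s_n\asymp t_n^{-\varepsilon}$. Pad with zeros to obtain a point of
$\RR^d$, and set $v_n=(y_{n-1}-y_n)/\gamma_n$. Then $y_n\to0$ and
$\norm{v_n}\leq Ct_n^{-a-\varepsilon}$. If $\tau_j\leq t_n\leq\tau_{j+1}$,
then $\chi_j(t_{n-1})=\chi_j(t_n)=1$ because $q\geq2$, and \eqref{e:W1}
gives $\norm{v_n}\geq\omega_j|s_n^j|\geq t_n^{-a-\varepsilon}/C$. Thus
$\norm{v_n}\asymp t_n^{-a-\varepsilon}$.

\emph{Monotonicity.} Let $n'>n$. Define $J$ by $32T_{J-1}<t_n\leq32T_J$,
and set
\[
\Delta=1-t_n/t_{n'}\quad\text{and}\quad
E=\tau_{J+1}^{-2\pi-3\varepsilon}\leq1.
\]
Every index active at $n$ or $n'$ is at least $J$. Multiplication by
$\mathrm i$ is skew. Hence the complex coordinates contribute to
$\scal{y_n-y_{n'}}{v_n-v_{n'}}$ at most $2q$ terms of the form
\[
Q_j=\scal{y_n^j-y_{n'}^j}{b_n^j-b_{n'}^j},
\]
and at most $q$ cross terms
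$-\scal{y_n^j}{v_{n'}^{j'}}-\scal{v_n^j}{y_{n'}^{j'}}$, in which $j$ is
active at $n$ and $j'\geq j+q$ is active at $n'$.

In a cross term, $t_n\leq3T_j$ and $t_{n'}>8T_j$, so $\Delta\geq1/2$. By
\eqref{e:size} and \eqref{e:S}, its modulus is at most
\[
C\big(\tau_{j'}^{-a}+t_n^{-a}\tau_{j'}^{-\xi}\big)\leq CE\Delta^2/t_n.
\]

The term $Q_j$ vanishes if $t_n>3T_j$. Suppose that $t_n\leq32T_{j-q}$ or
$T_j/2\leq t_n\leq3T_j$. Then $(1+\omega_jt_n)|s_{n-1}^j|\leq CE$. In the
first case this follows from $j-q\geq J$ and \eqref{e:S}, and in the second
from \eqref{e:W2}. For $l\geq n$, we deduce that
$|s_l^j-s_{l-1}^j|\leq CE\gamma_l/t_n$. By \eqref{e:b} and the bounds on
$\chi_j'$ and $\chi_j''$, it follows that
\[
|y_l^j|+t_n|b_l^j|\leq CE\quad\text{and}\quad
|y_{l+1}^j-y_l^j|+t_n|b_{l+1}^j-b_l^j|\leq CE\gamma_{l+1}/t_n.
\]
Use the first bound if $t_{n'}\geq2t_n$, and sum the second over
$n\leq l<n'$ otherwise. Either way, $|Q_j|\leq CE\Delta^2/t_n$.

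There remains the case $32T_{j-q}<t_n<T_j/2$, in which $y_n^j=s_n^j$ and
$b_n^j=\delta_n^js_n^j$. We claim that
\begin{equation}
\label{e:bulk}
Q_j\geq\Big(\frac{\varepsilon^3}4|s_n^j|^2-CE\Big)\frac{\Delta^2}{t_n}.
\end{equation}
If $t_{n'}>T_j$, then $\Delta\geq1/2$, and \eqref{e:W2} and \eqref{e:size}
give $Q_j\geq\delta_n^j|s_n^j|^2-CE/t_n$, which implies \eqref{e:bulk}. If
$t_{n'}\leq T_j$, then $y_{n'}^j=s_{n'}^j$ and
$b_{n'}^j=\delta_{n'}^js_{n'}^j$. The Cauchy--Schwarz inequality and
$\delta_{n'}^j\leq\delta_n^j$ give
\[
Q_j\geq\big(|s_n^j|-|s_{n'}^j|\big)
\big(\delta_n^j|s_n^j|-\delta_{n'}^j|s_{n'}^j|\big)
\geq\frac\varepsilon{t_n}\big(|s_n^j|-|s_{n'}^j|\big)^2.
\]
Since $|s_n^j|/|s_{n'}^j|\geq1+\sum_{l=n+1}^{n'}\varepsilon\gamma_l/t_l
\geq1+\varepsilon\Delta$, we obtain \eqref{e:bulk} again. By the same
computation, the real coordinate, if present, contributes at least
$\varepsilon^3s_n^2\Delta^2/(4t_n)$.

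Thus every term is at least $-CE\Delta^2/t_n$, and we need one term that
outweighs these losses. If $\pi=0$, we use the real coordinate, for which
$s_n^2\geq\tau_{J+1}^{-2\varepsilon-\mathrm o(1)}$. If $\pi=\xi$, we use
\eqref{e:bulk} with $j=J+1$. This is legitimate because
$32T_{J+1-q}<t_n\leq32T_J<\tau_{J+2}<T_{J+1}/2$, and \eqref{e:W1} gives
$|s_n^{J+1}|^2\geq\tau_{J+1}^{-2\xi-2\varepsilon-\mathrm o(1)}$. In both
cases,
\begin{equation}
\label{e:mono}
\scal{y_n-y_{n'}}{v_n-v_{n'}}\geq
\big(\tau_{J+1}^{\varepsilon-\mathrm o(1)}-C\big)\frac{E\Delta^2}{t_n},
\end{equation}
where $\mathrm o(1)\to0$ as $n\to+\infty$, independently of $n'$. Hence
$\{(y_n,v_n):n\geq n_0\}$ is a monotone set for some $n_0$.

\emph{The operator.} Let $D$ be a closed ball containing
$(v_n)_{n\geq n_0}$. For $n=n_0-1,\ldots,0$ in turn, redefine
$y_n=y_{n+1}+\gamma_{n+1}v_{n+1}$, and use Lemma~\ref{l:df} to choose
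$v_n\in D$ so that the enlarged set stays monotone. By Zorn's lemma, the
resulting set lies in the graph of a maximally monotone operator $A$. This
graph is closed and $(y_n,v_n)\to(0,0)$, so $0\in A0$. Started at
$x_0=y_0+\gamma_0v_0$, iteration \eqref{e:ppa} produces $x_{n+1}=y_n$, with
residual $v_n$.
\end{proof}

\section{Applications and special cases}
\label{s:3}

\subsection{Dependence on the dimension}

\begin{corollary}
\label{c:asy}
As $d\to+\infty$,
\[
a_d=\kappa+\frac{2\kappa}d\ln\frac{e(1-\kappa)d}{2\kappa}
+\mathrm O\Big(\frac{\ln^2d}{d^2}\Big).
\]
Moreover, $a_{2m+2}<a_{2m+1}$ for all large $m$.
\end{corollary}

\begin{proof}
Let $m$ be large and set $a=a_{2m+1}$. By Lemma~\ref{l:a}\ref{l:ai},
\[
\Big(\frac a\kappa\Big)^m
=\frac{m(1-a)}\kappa\Big(1+\frac1{m-1}\Big)^{m-1}.
\]
Hence $a=\kappa+\mathrm O(m^{-1}\ln m)$, and substituting this on the right
gives the expansion for odd $d$. The even case follows from
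$a_{2m+3}\leq a_{2m+2}\leq a_{2m+1}$, a consequence of \eqref{e:basic} and
$P_{2m+1}\leq P_{2m+2}\leq P_{2m+3}$. Next, $\mu=\mu_a$ satisfies
$\mu^{m-1}=m(1-a)/a\asymp m$, so
$\mu^m-\mu^{m-1}\geq\mu^{m-1}\ln\mu\to+\infty$. For large $m$, we thus have
$(a-\kappa\mu)P_{2m+2}(\mu)>1-a$, and hence $a_{2m+2}<a$.
\end{proof}

\subsection{The rate of Olivier's theorem}

In finite dimension, the exponent $1/2$ of Theorem~\ref{t:0} can always be
raised along a subsequence. Along the whole sequence it cannot, even in
$\RR^3$.

\begin{corollary}
\label{c:ol}
Suppose, as above, that $\gamma_n\asymp n^{-p}$ with $p<1/2$.
\begin{enumerate}
\item\label{c:oli}
For every $d\geq1$, there exists $\eta>0$ such that
$\varliminf\theta_n^{1/2+\eta}\norm{v_n}=0$ in every instance of
Theorem~\ref{t:0} with $H=\RR^d$.
\item\label{c:olii}
For every $\eta>0$, some instance of Theorem~\ref{t:0} with $H=\RR^3$
satisfies $\varlimsup\theta_n^{1/2+\eta}\norm{v_n}=+\infty$.
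\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $\theta_n\asymp t_n^{2\kappa}$.

\ref{c:oli}: Take the product of $A$ with a zero operator to reach a
dimension $d'$ in which \eqref{e:cond} holds, and apply
Theorem~\ref{t:1}\ref{t:1i} with $\kappa<a<a_{d'}$.

\ref{c:olii}: Take $\kappa<a<\min\{1,\kappa(1+2\eta)\}$ and
$1<\mu<a/\kappa$. Then \eqref{e:C} holds with $\pi=0$ when $q$ is large. In
the proof of Proposition~\ref{p:ex}, keep only the real coordinate and one
complex coordinate. The losses were bounded term by term and the gain came
from the real coordinate, so \eqref{e:mono} persists. The lower bound on
$\norm{v_n}$ persists whenever $\tau_j\leq t_n\leq\tau_{j+1}$ with $j$ in
the retained residue class. Hence $\varlimsup t_n^a\norm{v_n}>0$.
\end{proof}

\subsection{Firmly nonexpansive iterations}

The firmly nonexpansive operators on $\RR^d$ are exactly the resolvents of
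maximally monotone operators \cite[Corollary~23.9]{BC}. Their iterates are
the Krasnosel'ski\u\i--Mann iterations of \cite[Theorem~3.6]{CM} with
relaxation $1/2$ and no errors.

\begin{corollary}
\label{c:fne}
Let $d\geq9$ and define $a_d$ by \eqref{e:ad} with $\kappa=1/2$.
\begin{enumerate}
\item
If $T\colon\RR^d\to\RR^d$ is firmly nonexpansive and has a fixed point,
$x\in\RR^d$, and $a<a_d$, then $\varliminf n^a\norm{T^{n+1}x-T^nx}=0$.
\item
For every $a\in\oo{a_d}1$, there exist such a $T$ and $x\in\RR^d$ for which
$\norm{T^{n+1}x-T^nx}\asymp n^{-a}$.
\end{enumerate}
Here $a_9=a_{10}=0.7429\ldots$ is the positive root of $27a^4+32a=32$, and
$a_d=1/2+d^{-1}\ln(ed/2)+\mathrm O(d^{-2}\ln^2d)$.
\end{corollary}

\begin{proof}
Take $\gamma_n\equiv1$ in Theorem~\ref{t:1}. Condition \eqref{e:cond} holds
for $m\geq4$ because $(3/4)^7>1/8$. The equation for $a_9$ comes from
Lemma~\ref{l:a}\ref{l:ai}, and the expansion from Corollary~\ref{c:asy}.
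For $d=10$, a maximizer in \eqref{e:basic} satisfies $\mu<2a_{10}\leq3/2$.
Thus $\mu^4-2<\mu^3$ and $a_{10}=a_9$.
\end{proof}

\begin{remark}
Theorem~\ref{t:1} does not decide the endpoint $a=a_d$, and its first
assertion is proved only for error-free iterations. We also have not
determined the threshold in the dimensions excluded by \eqref{e:cond},
which for constant step sizes are $d\leq8$. The proofs do give bounds
there. For odd $d$, the proof of Theorem~\ref{t:1}\ref{t:1i} does not use
\eqref{e:cond}, and $a_7=3/4$ when $\kappa=1/2$. Proposition~\ref{p:ex}
applies with $q=3$, $\mu=2^{1/5}$, $\pi=0$, and any $a\in\oo{2^{-2/5}}1$.
For constant step sizes, the threshold in $\RR^7$ therefore lies between
$3/4$ and $2^{-2/5}=0.7578\ldots$
\end{remark}

\end{document}
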